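# The Communication Cost of Nuisance Parameters in Generalized Linear Models with Nonrandomly Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ observations are stored nonrandomly on a distributed system, a pilot sample of size $n\gg\sqrt N$ and one Newton step reproduce the global likelihood ratio test. We determine the communication needed when the pilot is smaller. We consider canonical generalized linear models whose natural parameter ranges over the real line, with bounded covariates, fixed dimension, and a fixed number of equally loaded Workers. Guarantees must hold for all well-conditioned covariate distributions and all storage rules, including rules that depend on the responses. The pilot and the Master's messages are free. Let $N^a\le n\le\sqrt N$ for a fixed $a>0$. Testing $s$ coefficients at the $\sqrt N$ rate with $p$ nuisance coefficients then costs $(p/2)\log_2(N/n^2)+O(1)$ uploaded bits per Worker. Estimating them costs a further $(s/2)\log_2(N/n)$ bits. The lower bounds allow arbitrary interaction. Matching procedures reproduce the global test and estimator up to any fixed tolerance. Hence, for $p\ge1$, such a test has bounded cost only if the pilot has order at least $\sqrt N$, and this order suffices.

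**KEY WORDS:** Communication Lower Bound; Distributed System; Likelihood Ratio Test; Nuisance Parameter; Pilot Sample.

## 1. Introduction

Large datasets are commonly kept on a cluster in which one Master coordinates $K$ Workers. Records are often placed by date or by site, so no Worker need hold a representative sample. Methods that rely on such samples, including averaging (Zhang et al., 2013) and surrogate likelihoods (Jordan et al., 2019), then lose their guarantees.

Wang et al. (2020) gave a remedy for generalized linear models (GLM). The Master fits the model to a random pilot sample of size $n$, and updates the fit once using derivatives supplied by all Workers. If $n^2/N\to\infty$, the resulting estimator and likelihood ratio test are asymptotically equivalent to their global versions. The method was extended by Wang et al. (2021) and Pan et al. (2022). The condition on $n$ comes from a Taylor remainder. It is therefore natural to ask whether $n^2/N$ matters for every procedure, and how much communication a smaller pilot forces.

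Two kinds of lower bound are available. The first concerns statistical models with independent local samples (Duchi et al., 2014; Braverman et al., 2016; Barnes and Özgür, 2019), and does not capture nonrandom storage. The second concerns optimization on worst-case inputs (Tsitsiklis and Luo, 1987; Vempala et al., 2020). The closest work is Ghadiri et al. (2024). They prove bounds of order $KdL$ for least squares and linear feasibility in dimension $d$ with $L$-bit entries, under a mild restriction on rounds when $d$ grows. Their proof applies harmonic analysis to approximate inner products; see also Hatami et al. (2020). Those bounds charge for both directions of communication and leave the leading constant open. They do not treat samples from a correctly specified model, or a free pilot.

In this work we find the cost up to an additive constant, in the setting of Section 2.1. Suppose that $s$ coefficients are of interest and $p$ are nuisance parameters. All logarithms have base 2, and $\log_+=\max(\log,0)$. For $N^a\le n\le\sqrt N$, the optimal numbers of uploaded bits per Worker for testing and for estimation are, up to $O(1)$,

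$$
b_T=\frac p2\log_+\frac{N}{n^2},\qquad b_E=\frac s2\log\frac Nn+\frac p2\log_+\frac{N}{n^2}. \tag{1.1}
$$

Thus the ratio $n^2/N$ constrains all procedures. A test that uses just one round after the pilot needs at least $2b_T-O(1)$ bits. Without a pilot, estimating a single coefficient costs as much, to first order, as estimating all of them.

The lower bounds rest on a smoothness property. If each Worker uploads $b$ bits, the $p$-th derivative of a suitably weighted power function is at most a constant times $2^bn^p$. We prove this by combining the discrepancy method (Kushilevitz and Nisan, 1997) with a new estimate for mixtures of multinomial laws. The general idea that second derivatives force communication goes back to Abelson (1980), for real-valued messages; see Blanc et al. (2026) for recent algebraic results.

Section 2 states the lower bounds, and Section 3 gives matching procedures. Section 4 lists open questions. All proofs are in the appendices.

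## 2. Lower Bounds for Generalized Linear Models

### 2.1. Model and Communication Cost

Let $(X_i,Y_i)$, $1\le i\le N$, be independent and identically distributed. Given $X$, the response has density $\exp\{y\eta-g(\eta)\}$ with respect to a fixed measure, where $\eta=X^\top\beta$. Write $\beta=(\theta,\gamma)$ with $\theta\in\mathbb R^s$, $\gamma\in\mathbb R^p$, $s\ge1$ and $d=s+p$. We either test $H_0:\theta=\theta_0$ or estimate $\theta$. The following conditions are used throughout.

- **(C1)** The function $g$ is finite on $\mathbb R$, and $g''>0$.
- **(C2)** The law of $(X,Y)$ belongs to the class $\mathcal P$ defined by $\|\beta\|\le A$, $\|X\|\le A$ and $E(XX^\top)\succeq A^{-1}I$. The constant $A$ exceeds $\|\theta_0\|$ and a number $A_0(d)$ depending only on $d$.
- **(C3)** The dimension $d$ and the number of Workers $K\ge2$ are fixed. Both $N$ and $n$ are multiples of $K$, and every Worker holds $N/K$ records.

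Condition (C1) covers logistic regression, Poisson regression, and Gaussian regression with known variance. The number $A_0(d)$ only ensures that $\mathcal P$ contains the designs of Appendix B.

A *storage rule* is any possibly randomized way of dividing the sample into $K$ unordered collections of equal size. After storage, each Worker draws $n/K$ of its records at random without replacement. These form the *pilot sample*, which is shown to everyone at no charge.

In a *protocol*, the Master repeatedly selects a Worker, which uploads one bit. The selection may depend on the pilot, on earlier bits, and on shared randomness. The bit may depend on all of these and on the Worker's records. The Master finally produces the output. Its own messages are free. A protocol has *cost* $b$ if it never uses more than $Kb$ bits in total. In a *one-round* protocol, the Master fixes the message lengths after seeing the pilot, and the Workers reply simultaneously.

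All infima and suprema of probabilities below run over pairs consisting of a law in $\mathcal P$ and a storage rule. Constants $C$ may depend on $g,d,K,A,\theta_0$ and $a$, but not on $N$, $n$ or the protocol.

### 2.2. Hypothesis Testing

For a test and a number $\delta>0$, define

$$
\mathrm{size}_N=\sup_{\theta=\theta_0}P(\text{reject}),\qquad
\mathrm{power}_N(\delta)=\inf_{\theta=\theta_0+(\delta/\sqrt N,0,\dots,0)}P(\text{reject}).
$$

A sequence of tests is *sensitive* if $\liminf\{\mathrm{power}_N(\delta)-\mathrm{size}_N\}>0$ for some $\delta$. The global likelihood ratio test is sensitive, and the requirement is much weaker than efficiency.

**Theorem 1.** *Assume (C1)–(C3), $p\ge1$, and $N^a\le n\le\sqrt N$ for a fixed $a>0$. For each fixed $\delta>0$, every test of cost $b$ satisfies*

$$
\mathrm{power}_N(\delta)-\mathrm{size}_N\le C\delta\,2^{(b-b_T)/p}+o(1), \tag{2.1}
$$

*where the $o(1)$ term does not depend on the test. For one-round tests, (2.1) holds with $b/2$ in place of $b$. Consequently, sensitive tests have $b\ge b_T-O(1)$, and sensitive one-round tests have $b\ge2b_T-O(1)$.*

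The proof is in Appendix C. The value of $b_T$ has an informal explanation when $s=1$. The efficient score involves $2p$ unknown numbers, namely $\gamma$ and the coefficients for projecting the tested covariate on the others. Its bias is quadratic in their errors, so accuracy $N^{-1/4}$ is wanted, whereas the pilot gives $n^{-1/2}$. The missing digits number $2p\log(N^{1/4}/n^{1/2})=b_T$. The theorem shows that no protocol saves more than a bounded number of these bits.

### 2.3. Estimation

A sequence of estimators $\hat\theta$ is *$\sqrt N$-accurate* if $\liminf_N\inf P(\|\hat\theta-\theta\|\le\delta/\sqrt N)>0$ for some $\delta$.

**Theorem 2.** *Assume (C1)–(C3), $p\ge0$, and $N^a\le n\le\sqrt N$ for a fixed $a>0$. For each fixed $\delta>0$, every estimator of cost $b$ satisfies*

$$
\inf P\big(\|\hat\theta-\theta\|\le\delta/\sqrt N\big)\le C\big(\delta^d\,2^{\,b-b_E}\big)^{1/(p+1)}+o(1),
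$$

*where the $o(1)$ term does not depend on the estimator. Consequently, $\sqrt N$-accurate estimators have $b\ge b_E-O(1)$.*

The proof is also in Appendix C. The first term of $b_E$ counts the digits of $\theta$ that the pilot leaves undetermined. The second is a charge for coefficients that are never reported.

**Remark 1.** When $p\ge1$, the designs in the proofs have a constant nuisance covariate. Both theorems therefore remain true for models with a nuisance intercept.

**Remark 2.** The storage rules in the proofs depend on the responses, but they are mild. With probability tending to one, the record distribution on every Worker is within $\chi^2$ divergence $O(1/n)$ of one fixed law; see (B.3). Some nonrandomness is essential. Under a uniformly random partition, the average of the local estimators $\hat\theta_k$ is efficient. A sensitive test of bounded cost then results from clipping and rounding each $\sqrt N(\hat\theta_k-\theta_0)$.

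## 3. Procedures Attaining the Bounds

### 3.1. Quantized Updating

The procedures combine known devices. These are repeated updating from a slowly converging estimator (Robinson, 1988), the projected score (Neyman, 1959), omission of leading digits (Davies et al., 2021; Ghadiri et al., 2024), and randomized checking of sums (see Viola, 2015). What matters here is the allocation of precision.

Put $r=n^{-1/2}$ and $\rho=N^{-1/2}$. Let $L$ be the global log-likelihood divided by $N$, and let $U=\nabla L$ and $H=-\nabla^2L$. Each is a sum of $K$ local terms. Let $\hat\beta_M=(\hat\theta_M,\hat\gamma_M)$ be the global maximum likelihood estimator (MLE). The global test of level $\alpha$ rejects when

$$
\Lambda=2N\big\{\sup_\beta L(\beta)-\sup_\gamma L(\theta_0,\gamma)\big\}>\chi^2_{1-\alpha}(s).
$$

Suppose that Worker $k$ holds $v_k\in\mathbb R^l$, and that $\|\sum_kv_k\|\le R$ for a known $R$. Each Worker rounds every coordinate to a multiple of $h/(K\sqrt l)$ and uploads the integer multiplier modulo $\lceil2K\sqrt l\,R/h\rceil+K+1$. The sum of the multipliers has absolute value at most $K\sqrt l\,R/h+K/2$, so its residue determines it. The Master thus learns $\sum_kv_k$ to within $h$ at cost

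$$
l\log_+(R/h)+O(1), \tag{3.1}
$$

however large the individual $v_k$ are. We call this *modular summation*.

The procedures have three steps. The constants $C_1,C_2,C_3$ and a small $\kappa>0$ are chosen in Appendix D.

**Step 1.** The Master computes the pilot MLE $\tilde\beta=(\tilde\theta,\tilde\gamma)$ and the average pilot information matrix $\tilde H$ at $\tilde\beta$. The test rejects at once if $\|\tilde\theta-\theta_0\|>C_1r$. If $\tilde\beta$ or $\tilde H^{-1}$ does not exist, the output is arbitrary.

**Step 2.** The test starts from $\tilde\gamma$ and repeats
$$\gamma\leftarrow\gamma+(\tilde H_{\gamma\gamma})^{-1}U_\gamma(\theta_0,\gamma),$$
obtaining the score by modular summation. It follows a fixed schedule that brings $\gamma$ within $\kappa\rho/r$ of the restricted MLE. The estimator does the same with the whole vector $\beta$ and the unrestricted MLE. Call the resulting point $\check\beta=(\check\theta,\check\gamma)$.

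**Step 3.** Let $S$ be the $\theta$-block of $\tilde H^{-1}U(\check\beta)$. The Master obtains an approximation $\hat S$ by modular summation with $h=\kappa\rho$. The estimator is $\check\theta+\hat S$.

The test uses $R=100\sqrt s\,C_2\rho$ in this summation. Since that bound can fail under distant alternatives, it also makes the following check. For $C_3$ independent shared variables $V\sim U(0,1)$ and each coordinate $j$, every Worker uploads its term of $VS_j/(100C_2\rho)$ modulo 1, to within $1/(100K)$. The test rejects if any resulting sum is farther than $1/20$ from an integer. Otherwise it rejects when
$$N\hat S^\top\{(\tilde H^{-1})_{\theta\theta}\}^{-1}\hat S>\chi^2_{1-\alpha}(s).$$

### 3.2. Optimality

**Theorem 3.** *Assume (C1)–(C3), $p\ge0$, and $N^a\le n\le N$ for a fixed $a>0$. Fix $\alpha,\varepsilon\in(0,1)$. The constants can be chosen so that the following hold for all large $N$, uniformly over $\mathcal P$ and over storage rules.*

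*(a) The test has cost $b_T+O(1)$ and makes the same decision as the global likelihood ratio test with probability at least $1-\varepsilon$.*

*(b) The estimator has cost $b_E+O(1)$ and lies within $\varepsilon/\sqrt N$ of $\hat\theta_M$ with probability at least $1-\varepsilon$.*

*Both use $O(1)$ rounds. The $O(1)$ terms may depend on $\alpha$ and $\varepsilon$.*

The proof is in Appendix D. By Theorems 1–3, when $N^a\le n\le\sqrt N$, only a bounded number of bits separates negligible local power from nearly full efficiency. Two further consequences are proved in the same appendix.

**Corollary 1.** *Assume (C1)–(C3) and $p\ge1$, and let $0\le n\le N$. Sensitive tests of bounded cost exist if and only if $\liminf n^2/N>0$.*

**Corollary 2.** *Assume (C1)–(C3) and $n=0$. Sensitive tests cost at least $\{p/2-o(1)\}\log N$, and $\sqrt N$-accurate estimators cost at least $\{d/2-o(1)\}\log N$, for every $s\ge1$. The accuracy guarantees of Theorem 3 are attained at costs $\{p/2+o(1)\}\log N$ and $\{d/2+o(1)\}\log N$, using $O(\log N/\log\log N)$ rounds.*

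Corollary 1 shows that the pilot size of Wang et al. (2020) has the smallest order that permits bounded follow-up messages. Corollary 2 shows that if the pilot is charged for and additional rounds are acceptable, dispensing with it reduces the total upload from more than $\sqrt N$ records to $O(\log N)$ bits.

## 4. Concluding Remarks

We have determined, up to an additive constant, the upload needed for testing and estimation in a fixed-dimensional GLM under arbitrary storage, given a free pilot of size $N^a\le n\le\sqrt N$. Each nuisance coefficient costs $\frac12\log(N/n^2)$ bits per Worker.

Three questions remain. First, our lower bounds do not cover storage rules based on the covariates alone, such as the sorted storage simulated by Wang et al. (2020). Second, they are worst-case over the covariate distribution, and a local version at each continuous design would be useful. Last, the additive constants depend on $K$ and $d$, and the optimal cost when these grow is open.

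## Appendices

### Appendix A. An Estimate for Multinomial Mixtures

Fix a smooth probability density $\pi$ that is positive on $(-1,1)$ and zero elsewhere. Let $\pi_r(x)=\pi(x/r)/r$, $m=p+1$, and $\Pi(u)=\prod_{j=1}^m\pi_r(u_j)$. Let $q_1-1/m,\dots,q_p-1/m$ be independent with density $\pi_r$, and put $q_m=1-\sum_{j\le p}q_j$. For $r\le m^{-2}$, the vector $q$ is a probability vector.

Write $\int_t$ for integration over $\{u\in\mathbb R^m:\sum_ju_j=t\}$ with respect to any $p$ of the coordinates. The choice of coordinates does not matter.

**Lemma 1.** *Let $r\le m^{-2}$ and $N\ge2m$. Let $\chi_1,\dots,\chi_m$ be complex polynomials of degree at most $D$, with $|\chi_j|\le1$ on $[-r,r]$. Write $q\cdot\chi=\sum_jq_j\chi_j(u_j)$ and*
$$\Phi(t)=\int_t\Pi(u)\,E_q\{(q\cdot\chi)^N\}\,du.$$
*Then $\sup_t|\Phi^{(p)}(t)|\le Cr^{-2p-1}$, where $C$ depends only on $p$, $D$ and $\pi$.*

*Proof.* For $p=0$ we have $|\Phi|\le\pi_r$. Assume $p\ge1$, and put
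$$\Omega(u)=1+Nr\max_{j,l}|\chi_j(u_j)-\chi_l(u_l)|.$$

First, let $Q(q)$ be a product of distinct coordinates of $q$, and let $N-p\le N'\le N$. On the support of $\Pi$,

$$
\big|E_q\{Q(q)(q\cdot\chi)^{N'}\}\big|\le C\,\Omega^{-2p}. \tag{A.1}
$$

To see this, choose $j\le p$ maximizing $|\chi_j-\chi_m|$. The function $q\cdot\chi$ has modulus at most one, and is affine in $q_j$ with slope $\chi_j-\chi_m$. Integrating by parts $2p$ times in $q_j$ gives the bound $C(Nr|\chi_j-\chi_m|)^{-2p}$. The left side of (A.1) is also at most one, and the two bounds give (A.1).

Second, for smooth compactly supported $F$, we have $(d/dt)\int_tF=\int_t\partial_jF$ for every $j$. For fixed $q$ and any $k$, we may therefore compute the $p$-th derivative by differentiating once in each $u_j$ with $j\ne k$. We average these $m$ equal expressions with the weights $q_k$, and then take $E_q$. The product rule gives

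$$
\Phi^{(p)}(t)=\sum_{k=1}^m\sum_{\mathcal S\not\ni k}\frac{N!}{(N-|\mathcal S|)!}\int_t\Pi_{k,\mathcal S}\,\prod_{j\in\mathcal S}\chi_j'\;
E_q\Big\{q_k\prod_{j\in\mathcal S}q_j\,(q\cdot\chi)^{N-|\mathcal S|}\Big\}du. \tag{A.2}
$$

Here $\mathcal S\subset\{1,\dots,m\}$, and $\Pi_{k,\mathcal S}$ is $\Pi$ differentiated once in each coordinate outside $\mathcal S\cup\{k\}$. Thus $|\Pi_{k,\mathcal S}|\le Cr^{-m-p+|\mathcal S|}$.

Third, consider a term with $|\mathcal S|<p$. Choose $l\notin\mathcal S\cup\{k\}$ and use the coordinates $(u_j)_{j\ne k}$. A nonconstant real polynomial $f$ of degree at most $D$ takes each value at most $D$ times. Hence, for every real $c$,
$$\int N|f'|\,(1+Nr|f-c|)^{-2}\le 2D/r.$$
Applying this to real and imaginary parts, with $u_l$ fixed, gives
$$\int N|\chi_j'(u_j)|\,\{1+Nr|\chi_j(u_j)-\chi_l(u_l)|\}^{-2}du_j\le4D/r,\qquad j\in\mathcal S.$$
Each of the other $p-|\mathcal S|$ coordinates ranges over $[-r,r]$. By (A.1), the term is at most
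$$Cr^{-m-p+|\mathcal S|}\,r^{-|\mathcal S|}\,r^{p-|\mathcal S|}=Cr^{-m-|\mathcal S|}\le Cr^{-2p-1}.$$

Last, consider the $m$ terms with $|\mathcal S|=p$. Because of the weights $q_k$, they all contain the same expectation $E_q\{q_1\cdots q_m(q\cdot\chi)^{N-p}\}$. The modulus of their sum is therefore at most

$$
Cr^{-m}N^p\int_t|\mathcal J|\,\Omega^{-2p}du,\qquad \mathcal J=\sum_{k=1}^m\prod_{j\ne k}\chi_j'. \tag{A.3}
$$

With $u_m=t-\sum_{j\le p}u_j$, the map $(u_1,\dots,u_p)\mapsto(\chi_j-\chi_m)_{j\le p}$ has Jacobian matrix $\mathrm{diag}(\chi_1',\dots,\chi_p')+\chi_m'\mathbf 1\mathbf 1^\top$. Its determinant is exactly $\mathcal J$.

Split each row into real and imaginary parts. This gives $|\mathcal J|\le\sum_\Psi|\det\nabla\Psi|$, where $\Psi$ runs over the $2^p$ real polynomial maps whose $j$-th component is the real or imaginary part of $\chi_j-\chi_m$. By Bézout's theorem, each point has at most $D^p$ preimages under $\Psi$ at which $\nabla\Psi$ is nonsingular. The area formula therefore yields
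$$\int|\det\nabla\Psi|\prod_{j\le p}(1+Nr|\Psi_j|)^{-2}du\le D^p\{2/(Nr)\}^p.$$
Since $\Omega^{-2p}\le\prod_j(1+Nr|\Psi_j|)^{-2}$, (A.3) is at most $Cr^{-m-p}=Cr^{-2p-1}$. ∎

### Appendix B. A Difficult Family of Designs and Storage Rules

In this appendix $r=n^{-1/2}$, so $N^{-1/4}\le r\le N^{-a/2}$. We take $N$ large.

**The prior.** Draw $J\in\{1,\dots,m\}$ with probabilities $q$. Independently, draw $W$ uniformly from $\{-1,1\}^{s-1}$. Set
$$X=(J^p,\,W,\,1,J,\dots,J^{p-1}),$$
where the last $p$ entries are the nuisance covariates. Write $\theta-\theta_0=(t,t')$ with $t\in\mathbb R$ and $t'\in\mathbb R^{s-1}$. Define $u\in\mathbb R^m$ by
$$tj^p+\sum_{i=1}^p\gamma_ij^{i-1}=c_ju_j,\qquad c_j=\prod_{l\le m,\ l\ne j}(j-l).$$
By Lagrange interpolation, $(t,\gamma)\mapsto u$ is a linear bijection and $t=\sum_ju_j$.

Give $q$ the law in Appendix A. Independently, let all coordinates of $u$ and $t'$ be independent with density $\pi_r$. A Vandermonde matrix with distinct nodes is nonsingular, so $E(XX^\top)$ is bounded away from singularity. All these models therefore belong to $\mathcal P$ for a suitable $A_0(d)$.

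**Reduction to finitely many labels.** Let $P_j$ be the law of a record given $J=j$ under $\beta^\circ=(\theta_0,0)$. Put $P^\circ=m^{-1}\sum_jP_j$ and $v=(u_j,t')$. Under $\beta$, a record in group $j$ has $P_j$-density
$$\exp\{Yw-g(X^\top\beta^\circ+w)+g(X^\top\beta^\circ)\},\qquad w=c_ju_j+W^\top t'.$$
For $\|v\|_\infty\le1$, its $v$-derivatives of any fixed order are bounded by $Ce^{C|Y|}$. This bound has all moments under $P_j$, by (C1).

Take $D=\lceil4/a\rceil$, so that $r^D\le N^{-2}$. Let $\mathcal I$ be the set of multi-indices $\iota$ with $1\le|\iota|\le D$. By Taylor's theorem, the density equals $1+\sum_{\iota\in\mathcal I}v^\iota\zeta_{j\iota}$ up to $O(N^{-2})$ in $L^1(P_j)$. The coefficients $\zeta_{j\iota}$ have mean zero and all moments.

Let $\lambda=r^{-1/2}$, and let $\bar\zeta_{j\iota}$ be $\zeta_{j\iota}1\{|\zeta_{j\iota}|\le\lambda/2\}$ minus its mean. Then $|\bar\zeta_{j\iota}|\le\lambda$, and its variance is at most $C$. Since $\lambda\ge N^{a/4}$, we also have $\|\bar\zeta_{j\iota}-\zeta_{j\iota}\|_{L^1(P_j)}=O(N^{-2})$.

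For each *label* $\omega=(j,\iota,\sigma)$ with $\sigma=\pm1$, define
$$P_\omega=(1+\sigma\bar\zeta_{j\iota}/\lambda)P_j,\qquad w_\omega(v)=\frac1{2|\mathcal I|}+\frac{\sigma\lambda v^\iota}{2}.$$
Each $P_\omega$ is a probability law that does not depend on the parameter. Because $\lambda r\to0$, the weights in each group are nonnegative, and they sum to one. Moreover,
$$\sum_{\iota,\sigma}w_\omega(v)P_\omega=\Big(1+\sum_\iota v^\iota\bar\zeta_{j\iota}\Big)P_j.$$

In the *label model*, each record receives label $\omega$ with probability $q_jw_\omega(u_j,t')$ and is then drawn from $P_\omega$. Its $N$ records are within total variation distance $O(1/N)$ of the GLM sample.

We shall divide the records according to their labels. For each parameter value, the conditional law of this division given the records is a storage rule in the sense of Section 2.1. Applying that rule to the GLM sample changes every probability by $O(1/N)$. It therefore suffices to work in the label model.

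**The storage rule.** Describe a collection of labels of known size by its *count vector*. This lists the totals of groups $1,\dots,p$ and, within each of the $m$ groups, the counts of all labels but one. Its dimension does not depend on $N$. Let $x(\omega)$ be the count vector of the single label $\omega$, and let $\mu$ be the average of $x(\omega)$ over all labels.

Assign the width $rN$ to each group total and the width $\lambda rN$ to each label count. Let $B$ be the set of integer vectors whose coordinates lie within one width of those of $N\mu/K$. Define $B^*$ likewise, with $K+1$ widths. Then $|B^*|\le C|B|$. Since $\lambda r\to0$, every element of $B^*$ is the count vector of a collection of $N/K$ labels.

Let $T$ be the count vector of the whole sample. Draw $x_1,\dots,x_{K-1}$ independently and uniformly from $B$, and put $x_K=T-\sum_{k<K}x_k$. For every parameter in the support of the prior, $ET$ is within one width of $N\mu$. Hoeffding's inequality therefore gives

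$$
P(x_K\notin B^*)\le Ce^{-2Nr^2}\le Ce^{-2\sqrt N}. \tag{B.1}
$$

If $x_K\in B^*$, divide the records of each label at random so that Worker $k$ has count vector $x_k$. Otherwise divide them arbitrarily. Given $x_1,\dots,x_K\in B^*$, the Workers' collections are independent, and their laws do not involve the parameter.

**The pilot.** Let $z=(z_1,\dots,z_K)$, where $z_k$ lists the draws of Worker $k$. Let $h(z_k|x)$ be the density of $z_k$ with respect to $(P^\circ)^{n/K}$, given $x_k=x$. Put $h^*(z_k)=\max_{x\in B^*}h(z_k|x)$, and write $dz$ for $(P^\circ)^n$. We claim that

$$
\int\prod_kh^*(z_k)\,dz\le C. \tag{B.2}
$$

Since $(n/K)^2\le N/K$, any label sequence is at most twice as likely without replacement as with replacement. Hence $h(z_k|x)\le2\prod_i\psi_x(z_{ki})$, where $\psi_x$ is the $P^\circ$-density of the mixture of the $P_\omega$ with the label frequencies of $x$.

For $x\in B^*$, the group frequencies are within $Cr$ of uniform, and the label frequencies are within $C\lambda r$ of uniform. The factor $1/\lambda$ in $P_\omega$ then gives

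$$
\psi_x=1+\sum_la_l(x)Z_l,\qquad |a_l(x)|\le Cr. \tag{B.3}
$$

Here $Z_l$ runs over the functions $m1\{J=j\}-1$ and $m1\{J=j\}\bar\zeta_{j\iota}$. Under $P^\circ$ they have mean zero, variance at most $C$, and modulus at most $C\lambda$. Consequently,
$$h^*(z_k)\le2\sum_{\text{signs}}\ \prod_i\exp\Big\{Cr\sum_l\pm Z_l(z_{ki})\Big\},$$
where one sign is chosen for each $l$. Each exponent has mean zero, variance $O(r^2)$, and modulus at most one. Since $e^y\le1+y+y^2$ for $|y|\le1$, the integral of $h^*$ is at most $C(1+Cr^2)^n\le C$. This proves (B.2).

**The transcript.** Fix the shared randomness of a protocol of cost $b$. By padding, its transcript $\tau$ has exactly $\lfloor Kb\rfloor$ bits. Let $f_k(x_k;z,\tau)$ be the conditional probability, given $x_k$ and $z_k$, that Worker $k$ would upload the bits assigned to it by $(z,\tau)$. The collections remain independent given $z$ and the count vectors. Therefore

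$$
P(\tau\mid z,x_1,\dots,x_K)=\prod_kf_k(x_k;z,\tau),\qquad \sum_\tau\prod_kf_k(x_k;z,\tau)=1. \tag{B.4}
$$

Where $h(z_k|x_k)=0$ we choose any conditional law for the collection, so that the second identity holds throughout $(B^*)^K$.

Let $\nu(T;t,t')$ be the joint density of $T$ and $(t,t')$ under the prior. It is smooth and compactly supported in $(t,t')$. On the event $x_K\in B^*$, the joint density of $(z,\tau,t,t')$ is
$$\phi_{z\tau}(t,t')=|B|^{1-K}\sum_{x_1,\dots,x_{K-1}\in B,\ x_K\in B^*}\nu\Big(\sum_kx_k;t,t'\Big)\prod_kh(z_k|x_k)f_k(x_k;z,\tau).$$

**Lemma 2.** *Let $M_{z\tau}=\sup_{t,t'}|\partial_t^p\phi_{z\tau}(t,t')|$. Then*
$$\int\sum_\tau M_{z\tau}\,dz\le C\,2^b\,r^{-2p-s}.$$

*Proof.* The Fourier transform of $\nu$ in $T$ is
$$\hat\nu(\xi;t,t')=\sum_T\nu(T;t,t')e^{\mathrm i\xi^\top T}=\Phi(t)\prod_i\pi_r(t_i').$$
Here $\Phi$ is the function of Lemma 1 with $\chi_j(u_j)=\sum_{\iota,\sigma}w_\omega(u_j,t')e^{\mathrm i\xi^\top x(\omega)}$. These are polynomials of degree at most $D$, of modulus at most one on the support of the prior. Thus

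$$
\sup_{\xi,t,t'}|\partial_t^p\hat\nu|\le Cr^{-2p-s}. \tag{B.5}
$$

Let $F_1,\dots,F_K$ be finitely supported functions, and let $j\ne l$. Fourier inversion, the Cauchy–Schwarz inequality and Parseval's identity give

$$
\Big|\sum_{x_1,\dots,x_K}\partial_t^p\nu\Big(\sum_kx_k\Big)\prod_kF_k(x_k)\Big|
\le\sup_\xi|\partial_t^p\hat\nu|\;\|F_j\|_2\|F_l\|_2\prod_{k\ne j,l}\|F_k\|_1. \tag{B.6}
$$

Take $F_k=h(z_k|\cdot)f_k$, restricted to $B$ for $k<K$ and to $B^*$ for $k=K$. Let $\bar f_k$ be the average of $f_k$ over $B^*$. Since $0\le f_k\le1$,
$$\|F_k\|_1\le h^*(z_k)|B^*|\bar f_k,\qquad \|F_k\|_2\le h^*(z_k)(|B^*|\bar f_k)^{1/2}.$$
Choose $j$ and $l$ to have the two largest averages, so that $(\bar f_j\bar f_l)^{1/2}\ge(\prod_k\bar f_k)^{1/K}$. Using (B.5) and $|B^*|\le C|B|$, we obtain
$$M_{z\tau}\le Cr^{-2p-s}\prod_kh^*(z_k)\,\Big(\prod_k\bar f_k\Big)^{1-1/K}.$$

Averaging (B.4) over $(B^*)^K$ shows that $\sum_\tau\prod_k\bar f_k=1$. There are at most $2^{Kb}$ transcripts, so Hölder's inequality gives $\sum_\tau(\prod_k\bar f_k)^{1-1/K}\le2^b$. Now integrate and apply (B.2). ∎

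### Appendix C. Proofs of Theorems 1 and 2

The prior and the storage rules do not depend on the protocol. We may therefore bound prior-averaged probabilities for fixed shared randomness, and then average over that randomness. Passing to the label model and discarding the event in (B.1) contribute $o(1)$.

We use the Landau–Kolmogorov inequality. For bounded smooth $f$ on $\mathbb R$ and $k\ge1$, it states that

$$
\|f'\|_\infty\le C_k\|f\|_\infty^{1-1/k}\|f^{(k)}\|_\infty^{1/k}. \tag{C.1}
$$

**Proof of Theorem 1.** Let $\pi_r^{*m}$ denote the $m$-fold convolution of $\pi_r$. Then $G(t)=\pi_r^{*m}(t)\pi_r(0)^{s-1}$ is the prior density of $(t,t')$ at $(t,0)$. Define
$$F(t)=\int\sum_{\tau:\ (z,\tau)\text{ rejects}}\phi_{z\tau}(t,0)\,dz.$$
Up to $o(1)$, the ratio $F(t)/G(t)$ is an average of rejection probabilities over models with $\theta=\theta_0+(t,0)$.

We have $0\le F\le G\le Cr^{-s}$, and Lemma 2 gives $\|F^{(p)}\|_\infty\le C2^br^{-2p-s}$. By (C.1), $\|F'\|_\infty\le C2^{b/p}r^{-s-2}$. For $|t|\le r/2$ we also have $G\ge r^{-s}/C$ and $|G'|\le Cr^{-s-1}$. Hence
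$$|(F/G)'(t)|\le C2^{b/p}r^{-2}=Cn2^{b/p},\qquad |t|\le r/2.$$
For large $N$, $\delta/\sqrt N\le r/2$. Integrating from $0$ to $\delta/\sqrt N$ proves (2.1), since $n/\sqrt N=2^{-b_T/p}$.

Now consider a one-round test and fix $z$. Some Worker $j$ sends a message $\tau_j$ of at most $b$ bits. Given the count vectors, the rejection probability is $\sum_{\tau_j}f_j(x_j;z,\tau_j)R_{\tau_j}$, where $R_{\tau_j}\in[0,1]$ depends only on $z$ and the other count vectors.

Choose $l\ne j$ and fix $x_k$ for $k\ne j,l$. Apply the two-function form of (B.6) to the sum over $(x_j,x_l)$; translating $\nu$ does not affect (B.5). Summing over the fixed vectors gives
$$\|F^{(p)}\|_\infty\le Cr^{-2p-s}\int\prod_kh^*(z_k)\sum_{\tau_j}\bar f_j^{\,1/2}\,dz\le C2^{b/2}r^{-2p-s},$$
because $\sum_{\tau_j}\bar f_j=1$. The preceding argument now applies with $b/2$ in place of $b$. ∎

**Proof of Theorem 2.** Put $h=\delta/\sqrt N$ and $I_{z\tau}=\iint\phi_{z\tau}\,dt\,dt'$. Then $\int\sum_\tau I_{z\tau}\,dz\le1$. Applying (C.1) with $k=p+1$ to an antiderivative in $t$ gives
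$$\sup_t\phi_{z\tau}(t,t')\le CM_{z\tau}^{1/(p+1)}\Big\{\int\phi_{z\tau}(t,t')\,dt\Big\}^{p/(p+1)}.$$
By Hölder's inequality in $t'$, the integral of $\phi_{z\tau}$ over any coordinate cube of side $2h$ is at most
$$Ch\,h^{(s-1)/(p+1)}M_{z\tau}^{1/(p+1)}I_{z\tau}^{p/(p+1)}=C(h^dM_{z\tau})^{1/(p+1)}I_{z\tau}^{p/(p+1)}.$$

The estimate is determined by $(z,\tau)$, so success requires $(t,t')$ to lie in one such cube. Sum over $\tau$, integrate over $z$, and apply Hölder's inequality and Lemma 2. The prior probability of success is at most $C(h^d2^br^{-2p-s})^{1/(p+1)}+o(1)$. Finally, $h^dr^{-2p-s}=\delta^d2^{-b_E}$. ∎

### Appendix D. Proofs of Theorem 3 and the Corollaries

Here $C$ may also depend on $\alpha$ and $\varepsilon$, but not on $\kappa$, which is chosen last. Let $\beta_\star=(\theta_\star,\gamma_\star)$ be the true parameter, and let $\mathbf M=EH(\beta_\star)$. The eigenvalues of $\mathbf M$ lie in $[1/C,C]$, uniformly over $\mathcal P$.

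**A good event.** Conditionally on the stored data, the pilot average of a function $f$ is unbiased for its full-sample average. Its conditional variance is at most $n^{-1}$ times the full-sample average of $f^2$. By Chebyshev's inequality, the following event has probability at least $1-\varepsilon/4$ under every storage rule:

- $U(\beta_\star)$ and $H(\beta_\star)$ are within $C\rho$ of $0$ and $\mathbf M$;
- their pilot versions are within $Cr$ of $0$ and $\mathbf M$.

We work on this event. On $\|\beta\|\le A+2$, both Hessians are Lipschitz. They are also uniformly definite there, since $g''(X^\top\beta)/g''(X^\top\beta_\star)$ is bounded above and below. By strong concavity both MLEs exist, $\|\hat\beta_M-\beta_\star\|\le C\rho$, and

$$
\|\tilde\beta-\hat\beta_M\|\le Cr,\qquad \|H(\beta)-\tilde H\|\le C(r+\|\beta-\hat\beta_M\|)\quad\text{for }\|\beta-\hat\beta_M\|\le1. \tag{D.1}
$$

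All message lengths below are fixed in advance, so the cost bounds also hold off this event.

**Steps 1 and 2 of the test.** Put $\Delta=\hat\theta_M-\theta_0$. Concavity gives $\Lambda\ge N\min(\|\Delta\|^2,1)/C$. The global test therefore rejects whenever $\|\Delta\|\ge C_0\rho$, for a suitable $C_0$. Since $r\ge\rho$, we can choose $C_1$ so that rejection in Step 1 implies global rejection.

If Step 1 does not reject, then $\|\Delta\|\le Cr$. Since $\|U_\gamma(\theta_0,\hat\gamma_M)\|\le C\|\Delta\|$, the restricted MLE $\hat\gamma_0$ exists and satisfies $\|\hat\gamma_0-\hat\gamma_M\|\le C\|\Delta\|$. In particular, $\|\tilde\gamma-\hat\gamma_0\|\le e_0$ for some known $e_0=Cr$.

Suppose that $\|\gamma-\hat\gamma_0\|\le e\le e_0$. Then $\|U_\gamma(\theta_0,\gamma)\|\le Ce$. By (D.1), an update that uses this score to within $h$ has error at most $C_4(re+h)$, for a constant $C_4$. While $e>\kappa\rho/r$, set
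$$e'=\max(2C_4re,\ \kappa\rho/r),\qquad h=e'/(2C_4).$$
The new error is at most $e'$. By (3.1), the round costs $p\log(e/e')+O(1)$. The number of rounds is at most

$$
1+\frac{\log_+\{e_0r/(\kappa\rho)\}}{\log\{1/(2C_4r)\}}, \tag{D.2}
$$

which is bounded because $r\le N^{-a/2}$. The costs telescope to $p\log_+(r^2/\rho)+O(1)=b_T+O(1)$. When $p=0$, Step 2 is omitted.

**Step 3 of the test.** This step has bounded cost. We have $\|\hat\beta_M-\check\beta\|\le\min(Cr,\ C\|\Delta\|+\kappa\rho/r)$. Expanding $U(\check\beta)$ about $\hat\beta_M$ and using (D.1) gives

$$
\|S-\Delta\|\le Cr\|\Delta\|+C\kappa\rho. \tag{D.3}
$$

Take $C_2=2C_0+1$, and require $C\kappa\le1$ in (D.3). The randomized check can reject only if $\|S\|_\infty>C_2\rho$. In that case (D.3) gives $\|\Delta\|\ge C_0\rho$, so the global test rejects too.

For $|y|\ge1$, the probability that $Vy$ lies within $0.06$ of an integer is at most $0.24$. Thus, if $\|S\|_\infty\ge100C_2\rho$, the check fails to reject with probability at most $2^{-C_3}$. Choose $C_3$ to make this at most $\varepsilon/4$.

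In the remaining case $\|S\|_\infty<100C_2\rho$, and modular summation is valid. Then $\|\Delta\|\le C\rho$ and $\|\hat S-\Delta\|\le\{C\kappa+o(1)\}\rho$. Within distance $Cr$ of $\hat\beta_M$, (D.1) gives
$$2\{L(\hat\beta_M)-L(\beta)\}=\{1+O(r)\}(\beta-\hat\beta_M)^\top\mathbf M(\beta-\hat\beta_M).$$
Minimize over $\gamma$ with $\theta=\theta_0$. This yields $\Lambda=N\Delta^\top\Sigma\Delta+o(1)$, where $\Sigma=\{(\mathbf M^{-1})_{\theta\theta}\}^{-1}$. The two tests can therefore disagree only if
$$|N\Delta^\top\Sigma\Delta-\chi^2_{1-\alpha}(s)|\le C\kappa+o(1).$$

On the good event,
$$\sqrt N\Delta=\sqrt N(\theta_\star-\theta_0)+[\mathbf M^{-1}\sqrt NU(\beta_\star)]_\theta+o(1).$$
The individual scores have covariance $\mathbf M$ and uniformly bounded third moments. By the multivariate Berry–Esseen theorem (Bentkus, 2003), the normal approximation to $\sqrt NU(\beta_\star)$ has error $O(N^{-1/2})$ uniformly over convex sets. The disagreement region is an ellipsoidal shell of volume at most $C\kappa+o(1)$, and the approximating normal density is bounded. Its probability is thus at most $C\kappa+o(1)$. A sufficiently small $\kappa$ proves part (a).

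**The estimator.** Apply the same refinement in all $d$ coordinates, with target $\hat\beta_M$. It costs $d\log_+(r^2/\rho)+O(1)$ and gives $\|\check\beta-\hat\beta_M\|\le e_*$, where $e_*=\min(e_0,\kappa\rho/r)$. By (D.1),
$$\|S\|\le Ce_*,\qquad \|\check\theta+S-\hat\theta_M\|\le Cre_*\le C\kappa\rho.$$
Use $R=Ce_*$ in Step 3. The final error is at most $C\kappa\rho$, which is at most $\varepsilon\rho$ for small $\kappa$. The total cost is
$$d\log_+(r^2/\rho)+s\log\min(r/\rho,\,1/r)+O(1)=b_E+O(1).$$
This proves part (b). ∎

**Proof of Corollary 1.** If $\liminf n^2/N>0$, then $b_T=O(1)$, and Theorem 3 with a small $\varepsilon$ gives a sensitive test.

Conversely, suppose that $n^2/N\to0$ along a subsequence. A protocol can be run with a larger pilot by ignoring the later draws. We may thus assume that $n\ge N^{1/4}$ while keeping $n^2/N\to0$. Then $b_T\to\infty$, and Theorem 1 excludes sensitive tests of bounded cost. ∎

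**Proof of Corollary 2.** A protocol without a pilot is a protocol that ignores a pilot of size $K\lceil N^a/K\rceil$. Apply Theorems 1 and 2 for each fixed $a\in(0,1/2)$, and let $a\downarrow0$. This proves the lower bounds.

For the upper bounds, set $r=(\log N)^{-1/(2d)}$. In the good event, replace the conditions on the pilot by $N^{-1}\sum_i|Y_i|\le C$. The local terms of $U$ and $H$ are then bounded on $\|\beta\|\le A$. The Workers upload them, clipped at this bound and rounded to accuracy $r$, at all points of an $r$-net of that ball. This costs $O\{r^{-d}\log(1/r)\}=o(\log N)$.

Let $\tilde\beta$ be the net point with the smallest reported $\|U\|$, and let $\tilde H$ be the value of $H$ reported there. Comparison with the net point nearest to $\beta_\star$ gives $\|U(\tilde\beta)\|\le Cr$. Strong concavity then gives (D.1).

The proof of Theorem 3 used the pilot only through (D.1), so it applies with this value of $r$. The number of rounds in (D.2), and hence the total overhead, is now $O(\log N/\log\log N)$. The costs are therefore $\{p/2+o(1)\}\log N$ and $\{d/2+o(1)\}\log N$. ∎

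## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27, 384–392.

Barnes, L. P. and Özgür, A. (2019). Minimax bounds for distributed logistic regression. arXiv:1910.01625.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference*, 113, 385–402.

Blanc, M., Dwivedi, P., Hansen, M. R. D., Limaye, N. and Mahajan, M. (2026). Tight lower bounds for algebraic communication and applications. arXiv:2609.17082.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*. arXiv:1506.07216.

Davies, P., Gurunathan, V., Moshrefi, N., Ashkboos, S. and Alistarh, D. (2021). New bounds for distributed mean estimation and variance reduction. *ICLR*.

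Duchi, J. C., Jordan, M. I., Wainwright, M. J. and Zhang, Y. (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. P. and Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. *STOC*. arXiv:2403.19146.

Hatami, H., Hosseini, K. and Lovett, S. (2020). Sign rank vs discrepancy. *Computational Complexity Conference*.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114, 668–681.

Kushilevitz, E. and Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*, 213–234.

Pan, R., Ren, T., Guo, B., Li, F., Li, G. and Wang, H. (2022). A note on distributed quantile regression by pilot sampling and one-step updating. *Journal of Business & Economic Statistics*, 40, 1691–1700.

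Robinson, P. M. (1988). The stochastic difference between econometric statistics. *Econometrica*, 56, 531–548.

Tsitsiklis, J. N. and Luo, Z.-Q. (1987). Communication complexity of convex optimization. *Journal of Complexity*, 3, 231–243.

Vempala, S. S., Wang, R. and Woodruff, D. P. (2020). The communication complexity of optimization. *SODA*. arXiv:1906.05832.

Viola, E. (2015). The communication complexity of addition. *Combinatorica*, 35, 703–747.

Wang, F., Huang, D., Zhu, Y. and Wang, H. (2020). Efficient estimation for generalized linear models on a distributed system with nonrandomly distributed data. arXiv:2004.02414.

Wang, F., Zhu, Y., Huang, D., Qi, H. and Wang, H. (2021). Distributed one-step upgraded estimation for non-uniformly and non-randomly distributed data. *Computational Statistics & Data Analysis*, 162, 107265.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14, 3321–3363.
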